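# Curvature Forces Forest Weights in Fréchet Regression with Bounded Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

A random forest with metric space valued responses can take the Fréchet mean of its tree predictions, or it can solve one Fréchet mean problem with forest weights. Qiu, Yu and Zhu (2024) proved that the second method is consistent even with bounded leaves, and found the two almost indistinguishable in simulations. We ask whether the first method, with any choice of leaf prediction, can share this guarantee. For deterministic symmetric predictions on a Riemannian manifold, it can only if the manifold is flat. We prove this by showing that, for every $k\ge2$, a permutation invariant unbiased estimator of the Fréchet mean from $k$ observations exists only where the curvature vanishes. On symmetric spaces, including spheres and positive-definite matrices, we also classify all unbiased randomized predictions with finitely many outcomes. Each one reproduces the forest weighted estimator exactly. Finally, the worst-case bias from averaging the usual Fréchet trees has the order of the reciprocal leaf size.

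## 1. Introduction

Fréchet regression (Petersen and Müller, 2019) estimates the conditional Fréchet mean of a metric space valued response. Random forests (Breiman, 2001) have been adapted to this problem in two ways. The Fréchet random forest (FRF) of Capitaine et al. (2024) computes a Fréchet mean in each leaf and then a Fréchet mean across trees. The random forest weighted local constant Fréchet regression (RFWLCFR) of Qiu et al. (2024), also studied by Bulté and Sørensen (2024), uses the trees only to weight the responses.

The two constructions agree for Euclidean responses. Qiu et al. (2024) note that they may differ elsewhere, and prefer the weighted form because it is easier to analyze. Their consistency theorem allows bounded leaves, whereas the theorem of Capitaine et al. (2024) concerns a single partition with growing cell counts. Yet in the simulations of Qiu et al. (2024) on curved spaces, the errors of the two methods typically agree to three or more decimal places. This raises a question. Are forest weights only a convenience, or could a forest of point predictions do as well, perhaps after correcting each leaf?

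The question leads to unbiased estimation. Athey et al. (2019) motivate forest weights by observing that averaging does not remove the bias of leafwise estimates. On manifolds, intrinsic bias was studied by Oller and Corcuera (1995). Pennec (2019) found that the sample Fréchet mean has a bias whose leading term involves the gradient of the curvature, and so vanishes on symmetric spaces. Lee and Jung (2024) prove unbiasedness on such spaces for reflection symmetric laws. McCormack and Hoff (2022) identify the unbiased estimator from one observation in an unbounded Hadamard space, and show by example that Rao–Blackwellization can destroy unbiasedness. These results do not say whether some other estimator from $k\ge2$ observations is unbiased. To our knowledge, that question has not been addressed.

We make three contributions. First, on any smooth Riemannian manifold and for any $k\ge2$, we prove that a deterministic symmetric unbiased estimator exists only where the curvature vanishes. No smoothness or equivariance of the estimator is assumed. Hence no deterministic correction of the leaves repairs FRF. Second, on symmetric spaces we characterize RFWLCFR: every unbiased leaf prediction with finitely many random outcomes yields exactly that estimator. Third, for the usual FRF we give matching upper and lower bounds on the bias, allowing random and adaptive leaf sizes.

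Section 2 places both forests in one family. Section 3 gives the population target, the impossibility theorem and the bias bounds. Section 4 treats randomized predictions, and Section 5 discusses limitations. The proofs are in the appendix.

## 2. Forests with a General Leaf Rule

### 2.1 Preliminaries

Let $M$ be a complete smooth Riemannian manifold of dimension $q$, with distance $d$ and curvature tensor $R$. Write $H(m,z)$ for the Hessian of $\frac12d^2(\cdot,z)$ at $m$. Balls are closed and have positive radius unless stated otherwise. We assume the following throughout.

**(A1)** The response space $\Omega\subset M$ is a geodesically convex ball, and no point of $\Omega$ lies in the cut locus of another. There are $0<\lambda\le\Lambda$ such that $\lambda\,\mathrm{Id}\preceq H(m,z)\preceq\Lambda\,\mathrm{Id}$ for all $m,z\in\Omega$.

This is a standard setting for Riemannian means (Karcher, 1977). It covers every ball in a Hadamard manifold, spherical caps of radius below $\pi/4$, and all sufficiently small balls. Each probability measure $Q$ on $\Omega$ has a unique Fréchet mean $b(Q)=\operatorname{argmin}_{m\in\Omega}\int d^2(m,z)\,dQ(z)$, and

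$$
\lambda\, d(m,b(Q))\le\Big|\int\log_m z\,dQ(z)\Big|\le\Lambda\, d(m,b(Q)),\qquad m\in\Omega. \tag{1}
$$

We observe $n$ independent copies of $(X,Y)$, with $X$ Euclidean and $Y\in\Omega$. Let $P_x$ be the conditional law of $Y$ given $X=x$. The target is $m_\oplus(x)=b(P_x)$ at a fixed $x$.

### 2.2 Leaf Rules

A *leaf rule* is a sequence $K=(K_k)_{k\ge1}$. Here $K_k$ assigns to each $y\in\Omega^k$, measurably, a probability measure $K_k(y)$ on $\Omega$ that is unchanged by permuting $y$. A tree whose leaf contains the responses $y$ predicts a draw from $K_k(y)$. We call $K_k$ *deterministic* if $K_k(y)=\delta_{T(y)}$ for a symmetric map $T$. An estimator that depends on the order of its inputs becomes a leaf rule when the inputs are shuffled. For a finite signed measure $\nu$, put $K_k\nu^k=\int K_k(y)\,d\nu^{\otimes k}(y)$.

Each tree is grown from a subsample $\mathcal D$ of size $s_n$ and a random seed $\xi$. Let $L$ index the prediction points in the leaf containing $x$, and suppose $N=|L|\ge1$. As in Qiu et al. (2024), we study the infinite forest:

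$$
\hat r^K(x)=b(\hat Q_n),\qquad
\hat Q_n=\binom n{s_n}^{-1}\sum_{\mathcal D}E_\xi\,K_N\big((Y_i)_{i\in L}\big).
$$

Both existing methods belong to this family.

- FRF uses the sample Fréchet mean, $K_k(y)=\delta_{b(k^{-1}\sum_i\delta_{y_i})}$.
- RFWLCFR uses $K_k^0(y)=k^{-1}\sum_i\delta_{y_i}$, which reports one member of the leaf at random.

## 3. Theoretical Properties

### 3.1 Population Target

Set $Q_n=E\hat Q_n$ and $\tilde r^K(x)=b(Q_n)$. We use two further assumptions.

**(A2)** We have $s_n/n\to0$, and the trees are symmetric in the subsample. They are also honest: given $L$ and $(X_i)_{i\in L}$, the responses $(Y_i)_{i\in L}$ are independent with laws $P_{X_i}$.

**(A3)** $\omega_n:=E\big\{N^{-1}\sum_{i\in L}\|P_{X_i}-P_x\|_{\rm TV}\big\}\to0$.

The double-sample trees of Wager and Athey (2018) satisfy (A2). By Scheffé's lemma, (A3) follows from the continuous density and shrinking leaf assumptions of Qiu et al. (2024). If $Y$ is independent of $X$, then $\omega_n=0$. Below, $C$ denotes constants depending only on $\Omega$.

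**Theorem 1.** *Under (A1)–(A3), every leaf rule satisfies $E\,d^2(\hat r^K(x),\tilde r^K(x))\le Cs_n/n$. If $N=k$ almost surely, then*

$$
d\big(\tilde r^K(x),\,b(K_kP_x^k)\big)\le Ck\,\omega_n .
$$

Leaves of exactly $k$ points arise, for instance, by repeatedly halving $k2^j$ prediction points at coordinate medians.

Call $K_k$ *unbiased at $P$* if $b(K_kP^k)=b(P)$. Call it *unbiased on $U$* if this holds for all finitely supported $P$ on $U$. By Theorem 1, a forest with leaves of size $k$ is consistent at $x$ exactly when $K_k$ is unbiased at $P_x$. The rule $K^0$ is always unbiased, since $K_k^0P^k=P$.

### 3.2 Consistency

Our first main result shows that no deterministic rule matches $K^0$ in the presence of curvature.

**Theorem 2.** *Suppose (A1) holds, $k\ge2$, and $U\subseteq\Omega$ is a ball. If a symmetric map $T:\Omega^k\to\Omega$ is unbiased on $U$, then $R=0$ on $U$.*

*Consequently, for each $k\ge2$, a deterministic leaf rule that makes forests with leaves of size $k$ consistent under all distributions satisfying (A3) exists if and only if $\Omega$ is flat.*

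The obstruction is present in every curved ball, however small. It is also typical.

**Corollary 3.** *Suppose (A1) holds and $R$ does not vanish identically on any open subset of $\Omega$. For every $k\ge2$ and every measurable symmetric $T:\Omega^k\to\Omega$, the laws at which $T$ is biased form an open dense set in total variation.*

**Remark.** For real responses, Halmos (1946) showed that the sample mean is the unique symmetric unbiased estimator of the mean. On a curved manifold the first observation is still unbiased. Theorem 2 says that no function of the unordered sample is, so the Lehmann–Scheffé construction fails at every sample size $k\ge2$.

### 3.3 Rate of Convergence

We now specialize to FRF and let the leaf size be random. Put

$$
\tau_n=E\big[N^{-1}1\{N\ge2\}\big].
$$

**Theorem 4.** *Suppose (A1)–(A3) hold and $K$ is the rule of FRF.*

*(a) For every distribution, $d(\tilde r^K(x),m_\oplus(x))\le C(\tau_n+\omega_n)$.*

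*(b) If $\Omega$ is not flat, there are a law $P$ with three atoms and a constant $c>0$, depending only on $\Omega$, such that $P_x=P$ implies*

$$
d(\tilde r^K(x),m_\oplus(x))\ge c\,\tau_n-C\omega_n .
$$

*For such distributions, FRF is consistent at $x$ if and only if $\tau_n\to0$.*

**Remark.** The $\alpha$-regular trees of Qiu et al. (2024) have $k\le N\le2k-1$ for a fixed $k$. If $k\ge2$, then $\tau_n\ge1/(2k-1)$. Take $X$ uniform and $Y\sim P$ independent of $X$. Their consistency theorem applies to RFWLCFR, while FRF built from the same trees is inconsistent.

**Remark.** The bias can be numerically small, in line with their simulations. Their one-dimensional Wasserstein and Log-Cholesky examples are flat. Their other examples are symmetric spaces, where Pennec's leading term vanishes and reflection symmetric noise causes no bias at all.

## 4. Randomized Leaf Rules

Theorem 2 leaves room for randomized and order-dependent rules, such as an incremental mean or the mean of a random subset of the leaf. On symmetric spaces we can determine all unbiased rules with finitely many outcomes.

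Let $M=M_0\times M_1\times\dots\times M_l$ be a simply connected symmetric space, with $M_0$ Euclidean and the other factors irreducible and non-flat. Write $\pi_j$ for the projections. Simple connectivity costs nothing, since $\Omega$ lifts isometrically to the universal cover.

**Theorem 5.** *Suppose (A1) holds in such a space. Let $k\ge1$, let $U\subseteq\Omega$ be a ball, and let $K_k(y)$ have finite support for each $y\in U^k$. Then $K_k$ is unbiased on $U$ if and only if, for every $y\in U^k$,*

*(i) the $M_0$-marginal of $K_k(y)$ has mean $k^{-1}\sum_i\pi_0y_i$;*

*(ii) for each $j\ge1$, the $M_j$-marginal of $K_k(y)$ is $k^{-1}\sum_i\delta_{\pi_jy_i}$.*

*In that case there is a function $c(y)$ such that*

$$
\int d^2(m,z)\,K_k(y;dz)=\frac1k\sum_{i=1}^kd^2(m,y_i)+c(y),\qquad m\in\Omega. \tag{2}
$$

*In particular, if each $K_k$ has finitely many outcomes and is unbiased on $\Omega$, then $\hat r^K(x)$ equals RFWLCFR on every data set.*

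**Remark.** On a sphere or hyperbolic space of dimension at least two, such a rule must return one of the observations, each with equal probability. For positive-definite matrices with the affine-invariant metric, it may average the log-determinants. However, its output normalized to determinant one must be a uniformly chosen normalized observation.

## 5. Discussion

With bounded leaves on a curved manifold, replacing a leaf by a deterministic symmetric summary point creates a bias that further data cannot remove. On symmetric spaces, the only repair using finitely many outcomes is the forest weighted estimator itself.

Three limitations remain. Theorem 2 gives no lower bound on the size of the bias of an arbitrary rule; Theorem 4 quantifies it only for FRF. Theorem 5 does not cover continuous randomization or general manifolds. Singular spaces, such as spaces of phylogenetic trees, are outside our setting.

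## Appendix A. Proofs

### A.1 Some Preparation

We write $R(u,v,w,z)=\langle R(u,v)w,z\rangle$. The covariant derivative of $m\mapsto\log_mz$ in direction $e$ is $-H(m,z)e$. For a unit vector $v$, the Jacobi equation gives

$$
H(m,\exp_m tv)=\mathrm{Id}-\tfrac{t^2}{3}R(\cdot,v)v-\tfrac{t^3}{12}(\nabla_vR)(\cdot,v)v+O(t^4). \tag{3}
$$

To verify (1), let $b=b(Q)$. Minimality gives $\langle\int\log_b\,dQ,\log_bz\rangle\le0$ for every $z\in\Omega$. Integrating over $z$ shows that $\int\log_b\,dQ=0$. Now integrate the Hessian bounds along the geodesic from $b$ to $m$.

Say that $q+1$ points *surround* $m$ if their logarithms at $m$ are the vertices of a simplex with $0$ in its interior. The next lemma uses the polynomial viewpoint of Halmos (1946); see Hoeffding (1977) for its use under moment constraints.

**Lemma 6.** *Let $K_k$ be unbiased on $U$. Let $\pi$ be the identity, or the projection onto a factor of a Riemannian product. Let $S\subset U$ be finite, and suppose $\pi(S)$ contains points surrounding $m\in\pi(\Omega)$. Then every signed measure $\nu$ on $S$ satisfies*

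$$
\int\log_m\pi\,d\nu=0\quad\Longrightarrow\quad\int\log_m\pi\,d(K_k\nu^k)=0 .
$$

*Proof.* The hypothesis on $\nu$ defines a subspace of $\mathbb R^S$. Because of the surrounding points, it contains a strictly positive vector. The ball $\pi(\Omega)$ is isometric to a totally geodesic slice of $\Omega$, so it satisfies (A1), and Fréchet means commute with $\pi$. For a probability vector in the subspace we therefore have $\pi b(\nu)=m$, and unbiasedness gives the conclusion. The integral in the conclusion is a homogeneous polynomial in $\nu$. It vanishes on an open cone of the subspace, hence on the whole subspace. ∎

When $\pi$ is the identity and $m$ is interior to $U$, surrounding points can always be added to $S$.

### A.2 Proofs of Results in Section 3.1

**Proof of Theorem 1.** Let $m=\tilde r^K(x)$. Then $\int\log_m\,d\hat Q_n$ is a centered U-statistic of order $s_n$, with kernel bounded by $\operatorname{diam}\Omega$. By the variance inequality of Hoeffding (1948), its mean square is at most $(\operatorname{diam}\Omega)^2s_n/n$. Apply (1).

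If $N=k$, honesty and coupling give $\|Q_n-K_kP_x^k\|_{\rm TV}\le k\omega_n$. By (1), $b$ is Lipschitz in total variation. ∎

### A.3 Proofs of Results in Section 3.2

**Proof of Theorem 2.** Fix an interior point $m$ of $U$ and a unit vector $v$. Let $\gamma(t)=\exp_m(tv)$ for $t$ in a small open interval $I$ centered at $0$. Put $H(t)=H(m,\gamma(t))$ and $\bar t=k^{-1}\sum_it_i$. We identify measures on $I$ with measures on $\gamma(I)$. All signed measures in this proof are finitely supported.

*Step 1: $T(\gamma(t_1),\dots,\gamma(t_k))=\gamma(\bar t)$.*

Suppose this fails for a tuple with values in $\{s_0,\dots,s_l\}\subset I$. Give these points probabilities $p_j$, and put $\mu=\sum_jp_js_j$. The Fréchet mean of this law is $\gamma(\mu)$. Both $T$ and $\gamma(\bar t)$ are unbiased at it. Grouping tuples by their count vector $a=(a_0,\dots,a_l)$, which symmetry allows, gives

$$
\sum_a\binom ka\prod_jp_j^{a_j}\,\big\{\log_{\gamma(\mu)}T_a-\log_{\gamma(\mu)}\gamma(\bar t_a)\big\}=0 .
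$$

Take $p_j$ proportional to $\varepsilon^{(k+1)^j}$. The exponents $\sum_ja_j(k+1)^j$ are distinct. Among the $a$ with $T_a\ne\gamma(\bar t_a)$, choose the one with the least exponent. Divide by its weight and let $\varepsilon\to0$, so that $\mu\to s_0$. We obtain $\log_{\gamma(s_0)}T_a=\log_{\gamma(s_0)}\gamma(\bar t_a)$, a contradiction.

*Step 2: for every signed measure $\nu$ on $I$ and every $e\in T_mM$,*

$$
\int t\,d\nu=0\ \text{ and }\ \int H(t)e\,d\nu=0\quad\Longrightarrow\quad\int H(\bar t)e\,d\nu^{\otimes k}=0. \tag{4}
$$

Let $m_s=\exp_m(se)$. The hypotheses give $\int\log_{m_s}d\nu=O(s^2)$. Choose $y_1,\dots,y_q\in U$ whose logarithms at $m$ form a basis. There are coefficients $a_j(s)=O(s^2)$ such that $\nu_s=\nu+\sum_ja_j(s)\delta_{y_j}$ satisfies $\int\log_{m_s}d\nu_s=0$.

Lemma 6 gives $\int\log_{m_s}T\,d\nu_s^{\otimes k}=0$. Only finitely many values of $T$ occur, so $\int\log_{m_s}T\,d\nu^{\otimes k}=O(s^2)$. Differentiate at $s=0$ and use Step 1.

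*Step 3: $H(t)$ is a polynomial near $0$.*

This step follows the classical treatment of Levi-Civita functional equations (see Székelyhidi, 1991). Let $\mathcal V$ be the span of the function $t$ and the matrix entries of $H(t)$. Let $\mathcal V^\perp$ consist of the signed measures annihilating it. For an entry $f$, polarization of (4) gives

$$
\int f(\bar t)\,d\nu_1\cdots d\nu_k=0,\qquad\nu_1,\dots,\nu_k\in\mathcal V^\perp. \tag{5}
$$

Choose a basis $g_a$ of $\mathcal V$ and points $s_a\in I$ with $g_a(s_{a'})=\delta_{aa'}$. Then $\nu_{[t]}=\delta_t-\sum_ag_a(t)\delta_{s_a}$ belongs to $\mathcal V^\perp$. A function annihilated by all the $\nu_{[t]}$ belongs to $\mathcal V$.

Let $\mathcal A$ be the space of polynomials $A$ with $A(\partial)g(0)=0$ for all $g\in\mathcal V$. It is infinite dimensional. For $A\in\mathcal A$ and smooth $\phi$, applying $A(\partial_t)$ to $\int\phi\,d\nu_{[t]}$ at $t=0$ gives $A(\partial)\phi(0)$. Insert $\nu_i=\nu_{[t_i]}$ in (5), and apply $A_i(\partial_{t_i})$ at $t_i=0$ for $i=2,\dots,k$, with $A_i\in\mathcal A$. It follows that

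$$
t\longmapsto\big[(A_2\cdots A_k)(\partial/k)f\big](t/k)
$$

belongs to $\mathcal V$. Fix nonzero $A_3,\dots,A_k$. The resulting linear map from $A_2\in\mathcal A$ to the finite dimensional space $\mathcal V$ has a nontrivial kernel. Hence $f$ solves a nontrivial linear differential equation with constant coefficients on $I/k$.

Replace $I$ by $I/k$; the preceding statements remain valid. Every element of $\mathcal V$ now has the form $\sum_\zeta\phi_\zeta(t)e^{\zeta t}$, with polynomials $\phi_\zeta$ and complex $\zeta$ from a fixed finite set.

Suppose a nonzero exponent occurs. Take one, $\zeta$, of least modulus, and an entry $f$ in which it occurs. Then $e^{\zeta t/k}$ is not in the complexification of $\mathcal V$. So some $\nu\in\mathcal V^\perp$ has $c=\int e^{\zeta t/k}d\nu\ne0$. By (5), the function

$$
t\longmapsto\int f\Big(\frac{t+t_2+\dots+t_k}{k}\Big)\,d\nu(t_2)\cdots d\nu(t_k)
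$$

belongs to $\mathcal V$. Its coefficient of $e^{\zeta t/k}$ is a polynomial whose leading term is $c^{k-1}$ times that of $\phi_\zeta(t/k)$. Thus the exponent $\zeta/k$ occurs in $\mathcal V$, contradicting minimality. Therefore $H$ is a polynomial.

*Step 4: the curvature vanishes.*

Suppose $R(\cdot,v)v\ne0$. By (3), $H(t)=\mathrm{Id}+\sum_{j=2}^DH_jt^j$ with $D\ge2$ and $H_D\ne0$. Since $H_D$ is symmetric, $H_De=\eta e$ for some $e\ne0$ and real $\eta\ne0$.

Choose $\nu$ on $D+1$ points with total mass $1$, vanishing moments of orders $1,\dots,D-1$, and $D$th moment $-1/\eta$. The hypotheses of (4) hold. However, $\int\bar t^{\,j}d\nu^{\otimes k}$ is $0$ for $1\le j<D$ and is $-k^{1-D}/\eta$ for $j=D$. Hence

$$
\int H(\bar t)e\,d\nu^{\otimes k}=(1-k^{1-D})e\ne0,
$$

a contradiction. As $m$ and $v$ were arbitrary, $R=0$ on $U$.

For the last assertion, apply Theorem 1 with $Y$ independent of $X$. Conversely, a flat $\Omega$ is isometric to a Euclidean ball, where the sample mean is unbiased. ∎

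**Proof of Corollary 3.** Both $b(P)$ and $b(T_\#P^{\otimes k})$ are continuous in total variation, which gives openness.

For density, fix $P_0$ and $\varepsilon\in(0,1)$. Let $o$ be the center of $\Omega$ and put $P'=(1-\varepsilon)P_0+\varepsilon\delta_o$. At a boundary point $m$ we have $\langle\log_mz,\log_mo\rangle\ge0$ for all $z\in\Omega$, with strict inequality for $z=o$. So $b(P')$ is interior.

Take a sufficiently small convex ball $U$ centered at $b(P')$. For each $m\in U$, a suitable $y\in\Omega$ makes $P''=(1-\varepsilon)P'+\varepsilon\delta_y$ have mean $m$. By Theorem 2, $T$ is biased at some $P_1$ supported in $U$. Choose $m=b(P_1)$, which lies in $U$.

Every $P_s=(1-s)P''+sP_1$ has mean $m$. The function $s\mapsto\int\log_mT\,dP_s^{\otimes k}$ is a polynomial that is nonzero at $s=1$. It is therefore nonzero for all small $s>0$. ∎

### A.4 Proofs of Results in Section 3.3

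Let $\bar Y_k$ be the sample Fréchet mean of $k$ independent draws from $P$, and put $\beta_k(P)=E\log_{b(P)}\bar Y_k$. Note that $\beta_1(P)=0$.

**Lemma 7.** *For all $P$, $|\beta_k(P)|\le C/k$. If $\Omega$ is not flat, there are a law $P$ with three atoms, a unit vector $e$ and $c>0$ such that $\langle\beta_k(P),e\rangle\ge c/k$ for all $k\ge2$.*

*Proof.* Put $m=b(P)$ and $\Delta=\log_m\bar Y_k$. Let $\bar V$ and $\bar H$ be the averages of $\log_mY_i$ and $H(m,Y_i)$. By (1), $E|\Delta|^2\le\lambda^{-2}E|\bar V|^2\le C/k$. Taylor expansion of the equation for $\bar Y_k$ gives $\bar V=\bar H\Delta+O(|\Delta|^2)$. Thus

$$
(E\bar H)\,E\Delta=-E\{(\bar H-E\bar H)\Delta\}+O(1/k)=O(1/k),
$$

which proves the upper bound.

For the lower bound, take $P$ uniform on three points $\exp_mv_i$ with $\sum_iv_i=0$. Then $\langle\Delta,e\rangle$ is a function of the empirical frequencies $\hat p$ that vanishes at $p^0=(\frac13,\frac13,\frac13)$. It is jointly smooth in $\hat p$ and the $v_i$. For any smooth $\psi$,

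$$
|E\psi(\hat p)-\psi(p^0)|\le C\|\psi\|_{C^2}/k .
$$

Apply this to the remainder of a Taylor expansion in the $v_i$. After taking expectations, each such remainder gains a factor $1/k$, uniformly in $k$.

*Case 1: $\nabla R\ne0$ at some interior point $m$.* Here we recover the leading term of Pennec (2019). Since $\nabla_eR$ has the symmetries of a curvature tensor, we can choose $v,w$ and a unit $e$ with $a=(\nabla_eR)(v,w,w,v)>0$. Let the $V_i=\log_mY_i$ be uniform on $\rho\{v,w,-v-w\}$.

By (3) and symmetry of the distance, up to terms of order six,

$$
\tfrac12d^2(\exp_mu,\exp_my)=\tfrac12|u-y|^2-\tfrac16R(u,y,y,u)-\tfrac1{24}(\nabla_{u+y}R)(u,y,y,u).
$$

Minimizing the sample average gives, up to $O(\rho^5)$,

$$
\langle\Delta-\bar V,e\rangle=\frac1k\sum_i\Big\{\tfrac13R(e,V_i,V_i,\bar V)+\tfrac1{24}(\nabla_eR)(\bar V,V_i,V_i,\bar V)+\tfrac1{12}(\nabla_{\bar V+V_i}R)(e,V_i,V_i,\bar V)\Big\}.
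$$

The first term has mean zero. By the second Bianchi identity, each of the other two has mean

$$
\frac{k-1}{24k^2}E(\nabla_eR)(V_1,V_2,V_2,V_1)=\frac{k-1}{36k^2}\,a\rho^4 .
$$

Hence $\langle\beta_k,e\rangle=\frac{k-1}{18k^2}a\rho^4+O(\rho^5/k)$. A small fixed $\rho$ suffices.

*Case 2: $\nabla R=0$ throughout.* Choose an interior point $m$ and orthonormal $v,e$ with $R(e,v)v=\kappa e$ and $\kappa\ne0$. Let $Y_i=\exp_m(t_iv+\varepsilon w_ie)$, with $(t_i,w_i)$ uniform on $\{(\rho,1),(-\rho,1),(0,-2)\}$. Define

$$
J(t)=\frac{\sqrt\kappa\,t}{\sin\sqrt\kappa\,t},\qquad h(t)=\sqrt\kappa\,t\cot\sqrt\kappa\,t .
$$

Between points at distance $t$ on the geodesic $\exp_m(\mathbb Rv)$, the differential of the logarithm multiplies the parallel field $e$ by $J(t)$. The Hessian $H$ multiplies it by $h(t)$. At $\varepsilon=0$ we have $\langle\Delta,e\rangle=0$. Differentiating the equation for $\bar Y_k$ in $\varepsilon$ therefore gives

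$$
\langle\beta_k,e\rangle=\varepsilon E\{w_1\Gamma(t)\}+O(\varepsilon^2/k),\qquad
\Gamma(t)=\frac{J(\bar t)\,J(t_1-\bar t)}{J(t_1)\,k^{-1}\sum_ih(t_i-\bar t)} .
$$

Put $\mu_j=k^{-1}\sum_i(t_i-\bar t)^j$. The series for $J$ and $h$ give $\Gamma=1+\kappa\Gamma_2+\kappa^2(\Gamma_4+\Gamma_2^2/2)+O(\rho^6)$, where

$$
\Gamma_2=\frac1{3k}\sum_{j\ne1}(t_j^2-t_1t_j),\qquad
\Gamma_4=\frac{\bar t^4+(t_1-\bar t)^4-t_1^4}{180}+\frac{\mu_4}{45}+\frac{\mu_2^2}{18}.
$$

A monomial contributes to $E\{w_1\Gamma\}$ only if it contains $t_1$ and is even in every variable. The addition formula for the cotangent gives $\Gamma(t_1,0,\dots,0)=1$. So up to degree four only the monomials $t_1^2t_j^2$, $j\ne1$, contribute. With $u=1/k$, their coefficient is $\kappa^2$ times

$$
\frac{6u^4+6u^2(1-u)^2}{180}+\frac{12u^3-18u^4}{45}+\frac{2u^2(1-u)^2+4u^4}{18}+\frac{u^2}{18}=\frac{u^2(9-u)}{45}.
$$

Since $E(w_1t_1^2)=Et_1^2=2\rho^2/3$,

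$$
E\{w_1\Gamma\}=\frac{4(k-1)(9k-1)}{405k^3}\,\kappa^2\rho^4+O(\rho^6/k).
$$

Fix $\rho$ small, and then $\varepsilon>0$ small. ∎

**Proof of Theorem 4.** By (1), replacing one of $k$ observations moves their Fréchet mean by at most $C/k$. Conditionally on the leaf, couple each response optimally to a draw from $P_x$, independently across responses. With $m=m_\oplus(x)$, this yields

$$
\Big|\int\log_m\,dQ_n-E\beta_N(P_x)\Big|\le C\omega_n .
$$

Both bounds follow from Lemma 7, $\beta_1=0$ and (1). The consistency statement then follows from Theorem 1. ∎

### A.5 Proofs of Results in Section 4

Let $M'$ be an irreducible non-flat factor. In this subsection, $q\ge2$ denotes its dimension. Let $G$ be the identity component of its isometry group, with Lie algebra $\mathfrak g$. We identify $T_mM'$ with the $(-1)$-eigenspace of the involution $\sigma_m$ of $\mathfrak g$ induced by reflection at $m$.

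We use the following structure theory (Helgason, 1978). Fix a base point and a maximal abelian subspace $\mathfrak a$ of its tangent space. Let $\alpha_1,\dots,\alpha_r$ be the simple restricted roots, with dual basis $e_1,\dots,e_r$.

- Each tangent vector has the form $V=\mathrm{Ad}(g)\theta(V)$, for a unique $\theta(V)$ in the closed Weyl chamber. The map $\theta$ is $G$-invariant and positively homogeneous. On each tangent space it is Lipschitz and semialgebraic, so it has one-sided directional derivatives.
- The singular vectors form a closed semialgebraic set of codimension at least two. On regular vectors, $\theta$ is an analytic submersion. There $V=\sum_j\theta_j(V)u_j(V)$, where $\theta_j=\alpha_j\circ\theta$ and $u_j(V)=\mathrm{Ad}(g)e_j$ are analytic.
- If $V=\log_mz$, then $\sigma_z\sigma_m=\exp(2\,\mathrm{ad}V)$. The operator $\mathrm{ad}V$ is diagonalizable over $\mathbb C$, with eigenvalues $0$ and $\iota\alpha(\theta(V))$ for restricted roots $\alpha$. Here $\iota=1$ in noncompact type and $\iota=\sqrt{-1}$ in compact type.

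We also use the following form of Theorem 3 of Ax (1971). If complex-valued analytic functions $f_1,\dots,f_h$ on a connected open subset of $\mathbb R^q$ are linearly independent over $\mathbb Q$ modulo constants, then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_h,e^{f_1},\dots,e^{f_h})\ge h+\operatorname{rank}(\partial f_i/\partial x_j).
$$

The key lemma says that the logarithms of distinct points can be rescaled independently in any polynomial identity.

**Lemma 8.** *Let $\Omega'\subset M'$ be an open ball in which no point lies in the cut locus of another, and let $Z\subset\Omega'$ be finite. Let $F$ be a polynomial on $\mathfrak g^Z$. If $F((\log_mz)_{z\in Z})=0$ for all $m$ in a nonempty open subset of $\Omega'$, then*

$$
F\big((t_z\log_mz)_{z\in Z}\big)=0\qquad\text{for all }m\in\Omega',\ t\in\mathbb R^Z .
$$

*Proof.* Enlarge $Z$ so that the vectors $\log_mz$ span the tangent space at some point of the given open set. Shrink that set to a connected coordinate domain $W$ on which three things hold: these vectors span; each is regular; and for each $z$ the numbers $e^{2\iota\alpha(\theta(\log_mz))}$ are distinct as $\alpha$ ranges over the roots and $0$. The last two conditions hold on a dense open set. Put $\theta_{j,z}(m)=\theta_j(\log_mz)$ and $u_{j,z}(m)=u_j(\log_mz)$.

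*Step 1: the $\theta_{j,z}$ are linearly independent modulo constants on $W$.*

Suppose $\sum_{j,z}\xi_{j,z}\theta_{j,z}$ is constant on $W$, with real coefficients. Define $g_z(V)=\sum_j\xi_{j,z}\theta_j(-V)$ on $T_zM'$. The transvection from $m$ to $z$ carries $\log_mz$ to $-\log_zm$, so the relation says that $\sum_zg_z(\log_zm)$ is constant.

The points where all $\log_zm$ are regular form a connected dense subset of $\Omega'$, by the codimension bound. Analyticity and continuity therefore extend the relation to all of $\Omega'$.

Fix $z_0\in Z$ and differentiate at $z_0$ in direction $V$. This gives

$$
g_{z_0}(V)+\sum_{z\ne z_0}g_z'(A_z;D_zV)=0 .
$$

Here $A_z=\log_zz_0\ne0$, the map $D_z$ is the invertible differential of $\log_z$ at $z_0$, and $g_z'$ is the one-sided directional derivative. Homogeneity implies $g_z'(A;V+tA)=g_z'(A;V)+tg_z(A)$. So the summand indexed by $z$ is affine along lines in direction $v_z=D_z^{-1}A_z$. Consequently

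$$
\Big(\prod_{z\ne z_0}\partial_{v_z}^2\Big)g_{z_0}=0
$$

in the sense of tempered distributions.

The Fourier transform of $g_{z_0}$ is thus supported in finitely many hyperplanes. Its support is invariant under the connected isotropy group, which acts irreducibly. By analyticity, an orbit contained in a finite union of hyperplanes lies in one of them. Its span is then a proper invariant subspace, so the orbit is $\{0\}$.

Hence $g_{z_0}$ is a polynomial. It is linear by homogeneity, and zero by invariance. Since the simple roots form a basis, all $\xi_{j,z_0}$ vanish.

*Step 2: they are algebraically independent.*

Let $\mathcal F$ be the field of functions on $W$ generated over $\mathbb C$ by the entries of $\sigma_m$ and the functions $e^{2\iota\theta_{j,z}}$. The matrices $\sigma_m$ range over a $q$-dimensional orbit of the identity component of the algebraic group $\mathrm{Aut}(\mathfrak g)$. The exponentials are eigenvalues of $\sigma_z\sigma_m$. Therefore $\operatorname{trdeg}_{\mathbb C}\mathcal F\le q$.

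By Lagrange interpolation, the eigenprojections $\Pi_\alpha$ of $\sigma_z\sigma_m$ have entries in $\mathcal F$. We have $\mathrm{ad}\,u_{j,z}=\sum_\alpha\iota\alpha(e_j)\Pi_\alpha$, and $\mathrm{ad}$ is injective. So the coordinates of $u_{j,z}$ lie in $\mathcal F$.

The Jacobian of the $\theta_{j,z}$ has rank $q$, because they determine the functions $d^2(\cdot,z)$, whose gradients span. Apply Ax's theorem to the $r|Z|$ functions $2\iota\theta_{j,z}$. Adjoining them to $\mathcal F$ gives transcendence degree at least $r|Z|+q$. They are therefore algebraically independent over $\mathcal F$.

Finally, $F\big((\sum_j\theta_{j,z}u_{j,z})_z\big)=0$ is a polynomial relation among the $\theta_{j,z}$ with coefficients in $\mathcal F$. All its coefficients vanish, so we may substitute $t_z\theta_{j,z}$ for $\theta_{j,z}$. This proves the claim on $W$, and analyticity extends it to $\Omega'$. ∎

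**Proof of Theorem 5.** Conditions (i) and (ii) imply (2), because squared distances add over the factors. Identity (2) implies unbiasedness. It also shows that the objectives of $\hat r^K(x)$ and RFWLCFR differ by a constant.

Conversely, suppose $K_k$ is unbiased on $U$. The Euclidean mean of $K_kP^k$ equals that of $P$ for every finitely supported $P$ on $U$. Polarization gives (i).

To prove (ii), let $\pi$ project onto a non-flat irreducible factor $M'$. Choose an open ball $\Omega'\supset\pi(\Omega)$ as in Lemma 8. Let $S\subset U$ be any finite set. Enlarge it by points $y_0,\dots,y_q$ whose projections surround every $m$ in a small open set $W\subset\pi(U)$. Shrinking $W$, fix a linear map $\ell:\mathfrak g\to\mathbb R^q$ that is injective on $T_mM'$ for all $m\in W$.

Let $Z$ consist of the projections of $S$ and of all possible outputs of $K_k$ on $S^k$. This set is finite. For $p\in\mathbb R^S$, let $a_z(p)$ and $c_z(p)$ be the masses at $z$ of $\pi_\#p$ and $\pi_\#(K_kp^k)$. Thus $a_z$ is linear and $c_z$ is a homogeneous polynomial. We claim that, for $m\in W$ and all nonzero $t_z$,

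$$
\sum_zt_za_z(p)\log_mz=0\quad\Longrightarrow\quad\sum_zt_zc_z(p)\log_mz=0. \tag{6}
$$

For $t_z=1$ this is Lemma 6. For the general case, let $V\in\mathfrak g^Z$ and solve $\sum_za_z(p)\ell(V_z)=0$ for $p_{y_1},\dots,p_{y_q}$ by Cramer's rule. After clearing the determinant, this gives a solution $p(V,w)$ that is polynomial in $V$ and linear in the free coordinates $w$. By Lemma 6, the polynomial

$$
F_w(V)=\sum_zc_z\big(p(V,w)\big)V_z
$$

vanishes at $V_z=\log_mz$ for all $m\in W$. By Lemma 8, applied to each coordinate, it also vanishes at $V_z=t_z\log_mz$. At this point the determinant is nonzero, so every solution has the form $p(V,w)$. This proves (6).

Now fix $m\in W\setminus Z$ and a strictly positive probability vector $p$ on $S$. Write $V_z=\log_mz$, which is nonzero. The subspace

$$
\Big\{t\in\mathbb R^Z:\sum_zt_za_z(p)V_z=0\Big\}
$$

contains a strictly positive vector, because of the surrounding points. Vectors with no zero coordinate are therefore dense in it, and (6) holds on the whole subspace. Consequently there is a linear map $B$ of $T_mM'$ with

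$$
c_z(p)V_z=a_z(p)BV_z,\qquad z\in Z.
$$

In particular, the $q+1$ vectors $V_{\pi y_i}$ are eigenvectors of $B$. They span the space, and their only linear relation has no zero coefficient. Their eigenvalues must therefore agree, so $B$ is scalar. Since $a(p)$ and $c(p)$ both have total mass one, $B=\mathrm{Id}$.

We have shown that $\pi_\#(K_kp^k)=\pi_\#p=\pi_\#(K_k^0p^k)$ for all positive probability vectors $p$ on $S$. Comparing coefficients of these homogeneous polynomials gives $\pi_\#K_k(y)=\pi_\#K_k^0(y)$ for every $y\in S^k$. Since $S$ can contain any prescribed tuple, (ii) follows. ∎
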